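\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Lap}{\mathsf L}
\newcommand{\Id}{\mathbf I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Task-Vector Geometry Is the Spectral Geometry\\ of the Training Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers trained on mixtures of latent tasks place memorized tasks at the vertices of a simplex, move inside it according to the Bayesian posterior, and handle new tasks in a nearly orthogonal subspace. Yan, Yang and Zhong documented this geometry and left its origin open. We derive it from a prediction objective. An arbitrary encoder summarizes the context in a noisy, norm-penalized state, and an arbitrary autoregressive decoder predicts $n$ further tokens under cross-entropy. For large $n$ and a penalty just below the value that switches the state off, we determine every minimizer at every context length. Up to rotation and scale, the state is the posterior mean of a Laplacian eigenmap of the training distribution in the Fisher metric. This formula yields the task-vector simplex, its Bayesian coefficients, and the unigram and ridge statistics used on new tasks. It also gives a dichotomy. A family of memorized tasks is exactly orthogonal to the subspace for new tasks if it has codimension at least two in task space, and is absorbed into that subspace if it has codimension one. For dice with $d$ free parameters and the Jeffreys prior, the two-mode geometry appears at $n^{d/2}$ training tasks, up to logarithms. A noiseless state with a linear readout obeys the same dichotomy.
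\end{abstract}

\section{Introduction}

A language model can use its context to recognize a task it has seen or to learn one it has not. Yan, Yang and Zhong \cite{yan} found that these two modes leave different traces in the hidden states of transformers. For a memorized task, the state is a convex combination of \emph{task vectors} \cite{hendel,todd}, weighted by the Bayesian posterior. For an out-of-distribution (OOD) task, the state records statistics of the context in a second, nearly orthogonal subspace, which forms only when the training tasks are diverse. Two questions follow. \emph{Why does prediction produce this geometry? Which feature of the training distribution decides whether two kinds of task receive orthogonal subspaces?}

\paragraph{Challenges: the geometry has been measured but not derived.}
The first theorem of \cite{yan} assumes the simplex geometry and shows that it suffices for Bayesian prediction. The second shows that, when the latent dimension is large, some OOD states must leave the task subspace. It says nothing about angles, and the authors leave an orthogonality theorem as an open problem. Counting dimensions cannot give exact orthogonality, because new and memorized tasks come from the same prior. A new task may even be an average of memorized ones.

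\paragraph{Deriving the geometry from a bottleneck.}
We treat the task representation as a message from the context to the rest of the computation. The message is read with noise and pays for its norm. The maps that write and read it are unrestricted, so no linear structure is assumed. We solve this nonconvex problem in a weak-signal, long-horizon limit. Our findings are as follows.

\begin{enumerate}
\item \textbf{The training distribution determines the representation.} At every context length, the optimal state is the posterior mean of an explicit spectral embedding of the tasks. With finitely many tasks, this gives the simplex and its Bayesian coefficients (Sec.~\ref{sec:framework}).
\item \textbf{The two modes are exactly orthogonal.} This holds in every latent dimension $d\ge2$ and for any number of memorized tasks. The second subspace carries the context statistics identified in \cite{yan} (Sec.~\ref{sec:modes}).
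\item \textbf{Task diversity has a threshold.} For dice, a random lookup table is asymptotically optimal below about $n^{d/2}$ training tasks. Above that number the two-mode geometry is forced, including on tasks never seen in training (Sec.~\ref{sec:diversity}).
\item \textbf{Codimension two is the exact boundary.} In codimension one, the task subspace lies inside the OOD subspace. Orthogonality therefore holds for three-sided dice and fails for coins (Sec.~\ref{sec:one}).
\end{enumerate}

\section{Related work}

\textbf{Task vectors and inference modes.}
The Bayesian account of in-context learning is due to \cite{xie}. Belief simplices and orthogonal factors have been observed in transformers \cite{shai24,shai26}, and \cite{gibson} identifies a circuit that passes a task vector from an encoder to a decoder. The effect of task diversity on predictions was found in \cite{raventos} and analyzed in solvable models \cite{lu,cagnetta,turnbull}. Our results concern the hidden state. Linear and orthogonal representations of binary concepts are derived by a different mechanism in \cite{jiang}.

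\textbf{Spectral descriptions of optimal features.}
The Gaussian information bottleneck activates eigenvectors one at a time \cite{chechik}, and the onset of learning in general bottlenecks is studied in \cite{ns}. Singular functions of a conditional expectation operator are known to be optimal under weak dependence \cite{huang} and for linear spectral objectives \cite{beny,haochen}. For whitened features, \cite{luthra} relates these functions to class centroids and to the near-orthogonality of uncorrelated binary labels. For several conjugate priors the singular functions are orthogonal polynomials \cite{dks}. We identify the optimal features for general priors, including the singular mixtures that produce two modes, and we do so for cross-entropy with a nonlinear decoder.

\textbf{Energies on singular measures.}
Our embedding is a Laplacian eigenmap \cite{belkin}, built from the energy with respect to a measure of \cite{bbs}. That sets of codimension two have zero capacity is classical. In learning theory, this fact explains the degeneracy of Laplacian label propagation \cite{nadler}. It also governs the decoupling of graph Laplacians on intersecting manifolds \cite{bungert}, which is the closest mathematical precedent for our dichotomy. In those works the Laplacian is part of the algorithm. Here it arises from token prediction.

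\section{Setup}\label{sec:setup}

\paragraph{Data generation.}
A latent task $Z$ is drawn from a training distribution $\pi$ on an open convex set $\cZ\subset\R^d$. Given $Z=z$, the tokens $s_1,s_2,\ldots$ have law $P_z$. We keep the three examples of \cite{yan}.

\textbf{E1.~Dice.} Tokens are i.i.d.\ from a probability vector $z$ on $V$ symbols, so $d=V-1$.

\textbf{E2.~Linear regression.} Tokens are i.i.d.\ pairs $(x,x^\top z+\epsilon)$, with $x\sim N(0,\Id_d)$ and independent $\epsilon\sim N(0,\sigma^2)$.

\textbf{E3.~Markov chains.} The task is a $V\times V$ transition matrix and the first token is uniform. We require the transition probabilities to be bounded away from zero on the support of $\pi$.

Let $\cI(z)$ be the Fisher information per token, assumed continuous and positive definite. Let $\cC$ be the bounded $C^1$ functions on $\cZ$ with bounded gradient, extended continuously to $\overline\cZ$. Put $\Gamma(\varphi)=\nabla\varphi^\top\cI^{-1}\nabla\varphi$. For a sample $Y$ of $n$ tokens, we assume the following.
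\begin{itemize}
\item[\textbf{R1.}] \emph{Cram\'er--Rao bound.} There are $c_n\to1$ such that, for every bounded $f$, the function $\varphi(z)=\E_z f(Y)$ is in $\cC$ and $\Gamma(\varphi)(z)\le c_n n\Var_z f(Y)$ for $\pi$-a.e.\ $z$.
\item[\textbf{R2.}] \emph{Efficient estimation.} There is an estimator $\hat z$ with values in $\overline\cZ$ such that $n\E(\varphi(\hat z(Y))-\varphi(Z))^2\to\int\Gamma(\varphi)\,d\pi<\infty$ for every $\varphi\in\cC$.
\end{itemize}
Both hold in E1--E3 (Sec.~\ref{app:regular}). For vector-valued functions, $\Gamma$, variances and energies are summed over coordinates.

\paragraph{Model and training.}
The context is $X=s_{\le\tau}$, where $\tau$ is independent and uniform on $\{1,\ldots,T\}$. The target $Y=(Y_1,\ldots,Y_n)$ is drawn from the same task, independently of $X$ given $Z$. In E1 and E2 it is the continuation of the context. In E3 it is a fresh sequence, as when a task vector is patched into a new prompt. We assume that $Y$ has finite entropy.

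An encoder $h$ is any measurable map from contexts to the ball of radius $B$ in $\R^D$. A decoder $q$ is any autoregressive model for $Y$ that receives $h(X)+\xi$, where $\xi\sim N(0,\Id_D)$ is independent noise. The training loss is
\begin{equation}\label{eq:loss}
\mathcal L_n(h,q)=\E\Big[-\sum_{i=1}^n\log q\big(Y_i\mid Y_{<i},\,h(X)+\xi\big)\Big]+\frac\lambda2\,\E\|h(X)\|^2 .
\end{equation}

\begin{rmk}[Regime]
For $\lambda\ge1$ the zero encoder is optimal, by Lemma~\ref{lem:gauss}(a). We study the representations that appear just below this value:
\[
\lambda=1-\kappa/n,\qquad n\to\infty,\qquad T/n^2\to\infty,
\]
with arbitrary fixed $\kappa>0$ and $B>0$, and fixed $D$. Sec.~\ref{sec:linear} treats a second model, which has neither noise nor a penalty.
\end{rmk}

\section{A spectral framework for representation geometry}\label{sec:framework}

\subsection{The Laplacian of a training distribution}

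\begin{defn}
The \emph{energy} of $g\in L^2(\pi)$ is
\[
\cE_\pi(g)=\inf\Big\{\liminf_{m}\int\Gamma(\varphi_m)\,d\pi:\ \varphi_m\in\cC,\ \varphi_m\to g\text{ in }L^2(\pi)\Big\}.
\]
\end{defn}
The lower semicontinuous envelope of a nonnegative quadratic form is a closed quadratic form \cite[Ch.~11--12]{dalmaso}. Hence $\cE=\cE_\pi$ defines a self-adjoint operator $\Lap\ge0$ on $L^2(\pi)$. We assume that its spectrum is discrete:
\begin{itemize}
\item[\textbf{R3.}] The set $\{g:\|g\|_{L^2(\pi)}^2+\cE(g)\le1\}$ is compact in $L^2(\pi)$.
\end{itemize}
This holds for all the mixtures considered below. Let $\psi_0=1,\psi_1,\ldots$ be an orthonormal eigenbasis of $\Lap$, with eigenvalues $0=a_0\le a_1\le\cdots$.

\begin{defn}
Let $r=\#\{j\ge1:a_j<\kappa\}$ and $D\ge r$. With $e_j$ the standard basis of $\R^D$, the \emph{task embedding} and the \emph{limiting state} are
\begin{equation}\label{eq:G}
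G(z)=\sum_{j=1}^{r}\sqrt{\kappa-a_j}\;\psi_j(z)\,e_j,\qquad
h_t^\star=\E[G(Z)\mid s_{\le t}].
\end{equation}
\end{defn}

\subsection{Optimal states are posterior means of the task embedding}

\begin{thm}[Representation theorem]\label{thm:main}
Assume R1--R3 and $D\ge r$. For any minimizers $(h_n,q_n)$ of \eqref{eq:loss}, there are orthogonal matrices $O_n$ such that
\begin{equation}\label{eq:main}
\max_{1\le t\le T}\ \E\big\|\sqrt n\,O_nh_n(s_{\le t})-h_t^\star\big\|\longrightarrow0 .
\end{equation}
\end{thm}

Minimizers exist for finite alphabets by compactness. Sec.~\ref{app:main} proves a version that needs only approximate minimizers. The convergence is uniform in $t$, so it includes short contexts, where the posterior is far from a point mass.

The proof shows that the rescaled problem is to maximize, over centered $g:\cZ\to\R^D$,
\begin{equation}\label{eq:J}
J(g)=\tfrac\kappa2\tr\Cov g-\tfrac14\|\Cov g\|_F^2-\tfrac12\cE(g).
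\end{equation}
The first term rewards signal. The second charges for placing several signals in one direction. The third charges for features of the task that $n$ tokens cannot resolve.

\subsection{Task retrieval: finitely many tasks give the Bayesian simplex}

\begin{cor}\label{cor:simplex}
Let $\pi=\sum_{k=1}^Kw_k\delta_{z_k}$ and $\alpha_{t,k}=\mathbb P(Z=z_k\mid s_{\le t})$. Then $r=K-1$, and the vectors $\theta_k=G(z_k)$ satisfy
\[
h_t^\star=\sum_{k=1}^K\alpha_{t,k}\theta_k,\qquad
\langle\theta_k,\theta_l\rangle=\kappa\Big(\frac{\delta_{kl}}{w_k}-1\Big).
\]
\end{cor}

As $t\to\infty$ the state tends to the vertex of the true task, so the $\theta_k$ are task vectors in the sense of \cite{yan}. The corollary gives their properties P0--P3 (stability, additivity, interpolation and posterior alignment), with zero token component. Equal weights give a regular simplex, as in neural collapse \cite{papyan}. The limiting state stays in the simplex on every prompt, which matches the absence of a second subspace at low diversity.

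\section{The two inference modes occupy orthogonal subspaces}\label{sec:modes}

We now consider a major/minor mixture
\begin{equation}\label{eq:mix}
\pi=w_0\pi_0+\sum_{k=1}^Kw_k\pi_k,\qquad w_k>0.
\end{equation}
The measure $\pi_0$ is the prior of the minor and OOD tasks. It satisfies R3 and is carried by an open set $\Omega\subset\cZ$, on which it has a positive continuous density. For $k\ge1$, the measure $\pi_k$ has a positive continuous density on a compact smooth submanifold $M_k\subset\Omega$ of dimension less than $d$, possibly with boundary. The $M_k$ are disjoint. The high-diversity limit of the setting of \cite{yan} is the case of single points, $M_k=\{z_k\}$.

For $0\le k\le K$, let $\theta_k=\int G\,d\pi_k$, and let $\cS_k$ be the range of the covariance of $G$ under $\pi_k$. We call $\cS_0$ the \emph{OOD subspace} and $\cT=\operatorname{span}\{\theta_k-\theta_l:k,l\ge1\}$ the \emph{task subspace}.

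\begin{thm}[Orthogonality]\label{thm:orth}
The mixture \eqref{eq:mix} satisfies R3. If $M_k$ has codimension at least two, then
\begin{equation}\label{eq:orth}
\langle G(z),G(z')\rangle=-\kappa\qquad\text{for $\pi$-a.e.\ $z\in M_k$ and $z'\notin M_k$.}
\end{equation}
If every $M_k$ has codimension at least two, then $\cT,\cS_0,\ldots,\cS_K$ are pairwise orthogonal, and $G(z)\perp\cT$ for $\pi_0$-a.e.\ $z$.
\end{thm}

For single major tasks the state has a closed form. Let $(b_j,\phi_j)_{j\ge1}$ be the eigenpairs of $\cE_{\pi_0}$ orthogonal to the constants. Let $\alpha_{t,k}$ be the posterior probability of component $k$, and let $\E_0$ denote expectation under the prior $\pi_0$.

\begin{cor}[Two-mode formula]\label{cor:two}
Let $d\ge2$ and $M_k=\{z_k\}$. Then $\langle\theta_k,\theta_l\rangle=\kappa(\delta_{kl}/w_k-1)$ for $0\le k,l\le K$, and
\begin{equation}\label{eq:two}
h_t^\star=\underbrace{\sum_{k=1}^K\alpha_{t,k}\theta_k}_{\text{task retrieval}}
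+\underbrace{\alpha_{t,0}\Big(\theta_0+\sum_{j:\,b_j<\kappa}\sqrt{\frac{\kappa-b_j}{w_0}}\ \E_0[\phi_j(Z)\mid s_{\le t}]\,u_j\Big)}_{\text{task learning}},
\end{equation}
where the $u_j$ form an orthonormal basis of $\cS_0$ and are orthogonal to every $\theta_k$. In particular:
\begin{itemize}
\item In E1 with the uniform prior and $V<\kappa\le2V+2$, the inner sum is an injective affine image of the smoothed unigram $\big((n_a(t)+1)/(t+V)\big)_a$, where $n_a(t)$ counts symbol $a$.
\item In E2 with $\pi_0=N(0,\Id_d)$ and $\sigma^2<\kappa\le2\sigma^2$, the inner sum is a scaled isometric image of the ridge estimator with penalty $\sigma^2$.
\end{itemize}
\end{cor}

\begin{tcolorbox}
\textbf{Both modes come from one optimum.} The state is a posterior mixture of task vectors and one extra vertex for ``a new task''. The statistics of the new task are attached to that vertex in orthogonal directions.
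\end{tcolorbox}

\textbf{Posterior alignment.} Project $h_t^\star$ onto the affine hull of $\theta_1,\ldots,\theta_K$. Its coefficients are $\beta_{t,k}=\alpha_{t,k}+\alpha_{t,0}w_k/(1-w_0)$. Thus the probability of a new task is shared among the vertices in proportion to their priors.

\textbf{Double dissociation.} At long contexts, deleting the $\cT$ component merges the major tasks and leaves OOD states unchanged. Deleting the $\cS_0$ component merges the OOD tasks and leaves the major tasks unchanged.

\textbf{No large dimension is needed.} The projection $R^2$ of a long-context OOD state onto $\cT$ is exactly zero. This holds even when $K>d$, and even for new tasks inside the convex hull of the major ones.

\subsection{Task diversity selects the geometry}\label{sec:diversity}

So far the minor pool has been infinite. Consider E1 with $V\ge3$, single major tasks, and the Jeffreys prior $\pi_0=\mathrm{Dir}(\frac12,\ldots,\frac12)$. Draw $\zeta_1,\ldots,\zeta_N$ independently from $\pi_0$ and train on
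\[
\pi^N=\sum_{k=1}^Kw_k\delta_{z_k}+\frac{w_0}N\sum_{i=1}^N\delta_{\zeta_i}.
\]
Fresh draws from $\pi_0$ now lie outside the training support. The quantities $G,r,a_j,h_t^\star$ still refer to $\pi$.

\begin{thm}[Diversity threshold]\label{thm:div}
Let $D>r$, let $h_n$ minimize \eqref{eq:loss} under $\pi^N$, and let $S_n$ be the training covariance of $\sqrt n\,h_n(X)$. The following hold in probability over the minor pool.
\begin{enumerate}
\item[(a)] If $N\gg n^{d/2}\log n$, then \eqref{eq:main} holds with the maximum over $t\le n$ and with contexts drawn from $\pi$. The eigenvalues of $S_n$ tend to $(\kappa-a_j)_+$, $1\le j\le D$.
\item[(b)] If $1\ll N\ll(n/\log n)^{d/2}$, then $S_n\to\kappa\Id_D$. The minimum loss is attained up to $o(n^{-2})$ by a lookup table that gives independent random codewords to all but $o(N)$ minor tasks.
\end{enumerate}
\end{thm}

The total benefit of the state is of order $n^{-2}$, so the error in (b) is negligible. Below the threshold, the state fills all available dimensions and the objective does not favor a smooth code. Above it, the state has rank $r$ and follows \eqref{eq:two} on unseen tasks. For the uniform prior, the same proof gives (b) unchanged and (a) when $N\gg n^d\log n$.

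\subsection{A noiseless linear readout gives the same geometry}\label{sec:linear}

Suppose instead that the prediction is $\hat P(y\mid x)=P(y)(1+\langle h(x),u(y)\rangle)$, where $P$ is the marginal law of $Y$. Fix coordinates by $\E u=0$ and $\E uu^\top=\Id_D$, in the spirit of the causal inner product of \cite{park}. Up to a constant, the expected error $\sum_y(\hat P(y\mid X)-P(y\mid X))^2/P(y)$ equals
\begin{equation}\label{eq:linear}
\E\|h(X)-u(Y)\|^2 .
\end{equation}
We minimize \eqref{eq:linear} over square-integrable $h$ and over $u$ normalized as above.

\begin{thm}[Linear readout]\label{thm:linear}
Assume R1--R3 and $a_D<a_{D+1}$.
\begin{enumerate}
\item[(a)] Minimizers satisfy \eqref{eq:main} without the factor $\sqrt n$ and with $G=(\psi_1,\ldots,\psi_D)$. Theorems~\ref{thm:orth} and~\ref{thm:one} hold for this $G$, with $-1$ in place of $-\kappa$.
\item[(b)] Suppose the context reveals $Z$, so that $h$ is a function of the task. If $z_k$ is an atom of mass $w_k$, then for every $n$ every minimizer satisfies
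\[
\int_{z\ne z_k}\big(\langle h(z_k),h(z)\rangle+1\big)^2d\pi(z)\le\Big(1+\frac{c_nn}{a_{D+1}}\Big)\frac{\E[\alpha_{n,k}(1-\alpha_{n,k})]}{w_k^2}.
\]
For the mixture \eqref{eq:mix} in E1, the right side is $O(n^{1-d/2}\log^{d/2}n)$.
\end{enumerate}
\end{thm}

\section{Codimension one: when the modes do not separate}\label{sec:one}

Orthogonality is not an automatic result of the norm penalty or of whitening. It requires that a function can jump onto $M_k$ at no cost in energy, and this is impossible on a hypersurface.

\begin{thm}[Containment]\label{thm:one}
If $M_k$ in \eqref{eq:mix} has codimension one, then $G(z)\in\theta_0+\cS_0$ for $\pi_k$-a.e.\ $z$. In particular, $\cS_k\subset\cS_0$. If $d=1$, then $\cT\subset\cS_0$.
\end{thm}

Since the eigenfunctions are complete, $\cT\ne\{0\}$ once $K\ge2$ and $\kappa$ is large. The orthogonality hypothesis of \cite{yan} therefore fails in this model for coins. The dichotomy also applies to nested model classes. A compact family of regressions that is free except for one omitted covariate shares the subspace of the full model. A family that omits two covariates receives its own orthogonal subspace.

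\section{Limitations and Future Work}

First, our theorems describe optima of two bottleneck models. They do not show that gradient descent on a full transformer finds the same states, and a transformer can bypass any one state through attention. Second, the cross-entropy result holds for weak signals, and the noiseless result assumes a linear readout. Strong signals with nonlinear decoders remain open. Third, we model the task component of the state and not the encoding of the current token. Finally, Theorem~\ref{thm:div} concerns an ideal learner. The transition measured in \cite{yan} occurs with far fewer tasks and depends on the amount of training.

\appendix

\paragraph{Organization of the appendix.}
Sec.~\ref{app:main} proves the representation theorem. Sec.~\ref{app:geometry} proves the dichotomy and the explicit formulas. Secs.~\ref{app:div} and~\ref{app:linear} treat finite diversity and the linear readout. Sec.~\ref{app:regular} verifies R1 and R2. Constants $C$ do not depend on $n$ or $t$, and $\gamma$ is the standard Gaussian density on $\R^D$.

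\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Detailed Statement and Proof}

For an encoder $h$, write $H=h(X)$ and $W=H+\xi$. The best decoder $q_h$ is the conditional law of $Y$ given $W$. Its loss is the entropy of $Y$ minus
\begin{equation}\label{eq:F}
F(h)=I(Y;W)-\tfrac\lambda2\E\|H\|^2=I(H;W)-I(H;W\mid Y)-\tfrac\lambda2\E\|H\|^2 .
\end{equation}
The second form uses the Markov chain $Y\to H\to W$. A \emph{best response} to $q_h$ at a context $x$ is a minimizer, over $\|v\|\le B$, of
\[
-\E\Big[\log\frac{q_h(Y\mid v+\xi)}{P(Y)}\ \Big|\ X=x\Big]+\frac\lambda2\|v\|^2 .
\]

\begin{thm}[Detailed version of Theorem~\ref{thm:main}]
Assume R1--R3 and $D\ge r$. Suppose $F(h_n)\ge\sup F-o(n^{-2})$. Let $v_n$ be an encoder that is a best response to $q_{h_n}$ at almost every context. Then \eqref{eq:main} holds for $v_n$.
\end{thm}

An exact minimizer is almost everywhere a best response to its own decoder, so this implies Theorem~\ref{thm:main}. The two lemmas used below are proved in Sec.~\ref{app:lemmas}.

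\begin{proof}
\textbf{Step 0: Solve the limiting problem.}
Let $g$ be centered with finite energy. Expand $g=\sum_{j\ge1}g_j\psi_j$ with $g_j\in\R^D$. Put $Q_{ij}=\langle g_i,g_j\rangle$ and $\Lambda=\operatorname{diag}((\kappa-a_j)_+)$. Then $\tr\Cov g=\tr Q$, $\|\Cov g\|_F=\|Q\|_F$ and $\cE(g)=\sum_ja_jQ_{jj}$. Completing the square in \eqref{eq:J} gives
\[
J(g)=\tfrac14\|\Lambda\|_F^2-\tfrac14\|Q-\Lambda\|_F^2-\tfrac12\sum_j(a_j-\kappa)_+Q_{jj}.
\]
The maximum is $J^\star=\frac14\|\Lambda\|_F^2$. It is attained exactly when $Q=\Lambda$, that is, when $Og=G$ for an orthogonal matrix $O$.

\textbf{Step 1: Construct good encoders.}
Let $U=U(X)$ be bounded uniformly in $n$, with covariance $S$, and let $f$ be any function of $Y$. The encoder $h=(U-\E U)/\sqrt n$ is admissible for large $n$. Apply Lemma~\ref{lem:gauss}(c) to $I(H;W)$, and Lemma~\ref{lem:gauss}(a) conditionally on $Y$ to $I(H;W\mid Y)$. This gives
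\begin{equation}\label{eq:lower}
n^2F(h)\ge\tfrac\kappa2\tr S-\tfrac14\|S\|_F^2-\tfrac n2\E\|U-f(Y)\|^2-O(1/n).
\end{equation}
Take $U=\varphi(\hat z(X))$ and $f(Y)=\varphi(\hat z(Y))$ with $\varphi\in\cC^D$. By R2,
\[
\E\|U-\varphi(Z)\|^2\le C\,\E[1/\tau]\le C(1+\log T)/T=o(1/n).
\]
Hence $S\to\Cov\varphi$ and $n\E\|U-f(Y)\|^2\to\int\Gamma(\varphi)\,d\pi$. Now let $\varphi\to G$ along a sequence that attains $\cE(G)$. We obtain $\liminf n^2\sup F\ge J^\star$, and therefore
\begin{equation}\label{eq:value}
\liminf n^2F(h_n)\ge J^\star\ge0 .
\end{equation}

\textbf{Step 2: Extract a limit.}
From now on, $H=h_n(X)$, $U=\sqrt nH$, $S=\Cov U$ and $f(Y)=\E[U\mid Y]$. Lemma~\ref{lem:gauss}(a) and \eqref{eq:F} give
\begin{equation}\label{eq:upper}
n^2F(h_n)\le\frac\kappa2\tr S-\frac{\|S\|_F^2}{4(1+\|S\|_{\rm op}/n)}-\frac{\lambda n}2\|\E U\|^2-n^2I(H;W\mid Y).
\end{equation}
We have $\|S\|_{\rm op}/n\le B^2$ and $\tr S\le\sqrt D\|S\|_F$. So \eqref{eq:value} forces $\|S\|_F\le C$, $\E U\to0$ and $n^2I(H;W\mid Y)\le C$.

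On $[0,4B^2]$, the function $1-e^{-s/4}$ is at least a positive multiple of $s$. Lemma~\ref{lem:gauss}(b), applied conditionally on $Y$, therefore gives
\begin{equation}\label{eq:close}
\E\|U-f(Y)\|^2\le C/n .
\end{equation}
By Lemma~\ref{lem:cr}, the functions $z\mapsto\E_zf(Y)$ have bounded energy, and evaluated at $Z$ they are within $o(1)$ of $f(Y)$ in $L^2$. They also have bounded norm. By R3, every subsequence has a further subsequence and a centered $g$ such that
\begin{equation}\label{eq:limit}
f(Y)\to g(Z)\text{ in }L^2,\qquad U\to g(Z)\text{ in law, with convergence of second moments.}
\end{equation}
We work along this subsequence.

\textbf{Step 3: Identify the limit.}
Let $\tilde U$ be the projection of $U$ onto the ball of radius $n^{1/4}$, and let $\tilde f(Y)=\E[\tilde U\mid Y]$. By \eqref{eq:limit}, $\|U\|^2$ is uniformly integrable. Hence $\tilde U-U$ and $\tilde f-f$ tend to zero in $L^2$, and $\tilde g_n(z)=\E_z\tilde f(Y)$ tends to $g$ in $L^2(\pi)$.

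Let primes denote copies that are independent given $Y$. Projection is a contraction, so $\|H-H'\|^2\ge\|\tilde U-\tilde U'\|^2/n$. The right side is at most $4n^{-1/2}$. Lemmas~\ref{lem:gauss}(b) and~\ref{lem:cr} now give
\[
n^2I(H;W\mid Y)\ge(1-o(1))\,\tfrac n4\E\|\tilde U-\tilde U'\|^2
=(1-o(1))\,\tfrac n2\E\|\tilde U-\tilde f(Y)\|^2\ge(1-o(1))\,\tfrac12\cE(\tilde g_n).
\]
Insert this in \eqref{eq:upper}, and use $S\to\Cov g$ and the lower semicontinuity of $\cE$. With \eqref{eq:value}, this shows $J(g)\ge J^\star$. By Step 0, $Og=G$ for some orthogonal $O$.

\textbf{Step 4: Pass to every context length.}
Short contexts have vanishing weight in the loss, so we use optimality at each context. Let $p(\omega)$ and $p(\omega\mid y)$ be the marginal and conditional densities of $W$. By Bayes' rule, the log ratio in the definition of a best response is $\ell(y,\omega)=\log(p(\omega\mid y)/p(\omega))$. Differentiating the Gaussian mixtures gives
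\[
\nabla_\omega\ell(y,\omega)=\E[H\mid W=\omega,Y=y]-\E[H\mid W=\omega].
\]
This gradient is bounded, so we may differentiate under the expectation. With $\Pi$ the projection onto the ball of radius $B$, the first-order condition is
\begin{equation}\label{eq:foc}
v_n(x)=\Pi\Big(\lambda^{-1}\E\big[\nabla_\omega\ell(Y,v_n(x)+\xi)\mid X=x\big]\Big).
\end{equation}

Put $R(y,\omega)=\sqrt n\,\nabla_\omega\ell(y,\omega)-f(y)$, so that
\[
R(Y,W)=\E[U-f(Y)\mid W,Y]-\E[U\mid W].
\]
The first term tends to zero in $L^2$ by \eqref{eq:close}. For the second, let $U''$ be an independent copy of $U$. Lemma~\ref{lem:gauss}(b) gives
\[
\E\|\E[U\mid W]\|^2\le\E\|U\|^2-\tfrac12\E\big[\|U-U''\|^2e^{-\|U-U''\|^2/(4n)}\big].
\]
By \eqref{eq:limit} and Fatou's lemma, the upper limit of the right side is at most $\E\|g\|^2-\tr\Cov g=0$. Thus $\E\|R(Y,W)\|^2\to0$.

For $\|v\|\le B$ we have $\gamma(\omega-v)\le\gamma(\omega)e^{B\|\omega\|}$. Also $p(\omega\mid y)\ge\gamma(\omega)e^{-B\|\omega\|-B^2/2}$. The law of $Y$ does not depend on $t$. By Cauchy--Schwarz, for every $t$,
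\begin{align*}
\E\|R(Y,v_n(s_{\le t})+\xi)\|
&\le\E\int\|R(Y,\omega)\|\,\gamma(\omega)e^{B\|\omega\|}d\omega\\
&\le\big(\E\|R(Y,W)\|^2\big)^{1/2}\Big(\int\gamma(\omega)e^{3B\|\omega\|+B^2/2}d\omega\Big)^{1/2}\longrightarrow0 .
\end{align*}
The contraction $\Pi$ fixes $\E[f(Y)\mid s_{\le t}]/\sqrt n$. Since $\lambda\to1$ and $\E\|f(Y)\|\le C$, equation \eqref{eq:foc} yields
\begin{equation}\label{eq:allt}
\max_{t\le T}\E\big\|\sqrt n\,v_n(s_{\le t})-\E[f(Y)\mid s_{\le t}]\big\|\to0 .
\end{equation}
By \eqref{eq:limit} and Jensen's inequality, we may replace $f(Y)$ by $g(Z)=O^\top G(Z)$. So every subsequence has a further subsequence along which the error in \eqref{eq:main}, minimized over $O_n$, tends to zero. This proves the theorem.
\end{proof}

\subsection{Technical Lemmas and Proofs}\label{app:lemmas}

Part (a) of the next lemma is the Gaussian capacity bound. Part (c) is a uniform form of the low-signal expansion of \cite{prelov}.

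\begin{lemma}[Gaussian channel]\label{lem:gauss}
Let $H$ be a bounded random vector in $\R^D$ with covariance $\Sigma$. Let $H'$ be an independent copy, $\Delta=\|H-H'\|^2$ and $W=H+\xi$.
\begin{enumerate}
\item[(a)] $I(H;W)\le\frac12\tr\Sigma-\|\Sigma\|_F^2/(4+4\|\Sigma\|_{\rm op})$.
\item[(b)] $\E\|H-\E[H\mid W]\|^2\ge\frac12\E[\Delta e^{-\Delta/4}]$ and $I(H;W)\ge\E[1-e^{-\Delta/4}]$.
\item[(c)] If $\|H\|\le\varepsilon\le1$, then $I(H;W)\ge\frac12\tr\Sigma-\frac14\|\Sigma\|_F^2-C_D\varepsilon^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gaussians maximize entropy at fixed covariance, so $I(H;W)\le\frac12\log\det(\Id+\Sigma)$. Now use $\log(1+x)\le x-x^2/(2+2x)$ for $x\ge0$.

(b) Let $p$ be the density of $W$. A variance is half the mean squared distance between two independent draws. Applying this to the posterior gives
\[
\E\|H-\E[H\mid W]\|^2=\frac12\E\Big[\Delta\int\frac{\gamma(\omega-H)\gamma(\omega-H')}{p(\omega)}d\omega\Big].
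\]
By Cauchy--Schwarz, the integral is at least $\big(\int\sqrt{\gamma(\omega-H)\gamma(\omega-H')}\,d\omega\big)^2=e^{-\Delta/4}$. This proves the first bound. The I-MMSE identity \cite{gsv} states that
\[
I(H;W)=\tfrac12\int_0^1\E\|H-\E[H\mid\sqrt sH+\xi]\|^2ds .
\]
By the first bound applied to $\sqrt sH$, the integrand is at least $\frac12\E[\Delta e^{-s\Delta/4}]$. Integrating proves the second bound.

(c) Center $H$, so that $\|H\|\le2\varepsilon$. Write $p/\gamma=1+\rho$, where $\rho(\omega)=\E e^{\langle H,\omega\rangle-\|H\|^2/2}-1$. Then
\[
I(H;W)=\tfrac12\tr\Sigma-\int(1+\rho)\log(1+\rho)\,\gamma .
\]
For $\rho\ge-1$ we have $(1+\rho)\log(1+\rho)\le\rho+\rho^2/2+|\rho|^3$. Here $\int\rho\gamma=0$, and
\[
\int\rho^2\gamma=\E e^{\langle H,H'\rangle}-1=\tfrac12\|\Sigma\|_F^2+O(\varepsilon^6).
\]
Since $H$ is centered, Taylor's theorem gives $|\rho(\omega)|\le C\varepsilon^2e^{C\|\omega\|}$. Hence $\int|\rho|^3\gamma\le C_D\varepsilon^6$.
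\end{proof}

\begin{lemma}[Agreement controls energy]\label{lem:cr}
Let $U=U(X)$ and $f(Y)$ be square integrable, and let $g(z)=\E_zf(Y)$. Then
\[
\E\|U-f(Y)\|^2\ge\E\|f(Y)-g(Z)\|^2\ge\cE(g)/(c_nn).
\]
\end{lemma}

\begin{proof}
Given $Z$, the variable $f(Y)-g(Z)$ is centered and independent of $U$. This proves the first inequality. For bounded $f$, the second is R1 integrated against $\pi$. For general $f$, truncate and use the lower semicontinuity of $\cE$.
\end{proof}

\section{Geometry of the Task Embedding}\label{app:geometry}

By \eqref{eq:G}, the function $\langle G(z),G(z')\rangle+\kappa$ is the integral kernel of the operator $(\kappa-\Lap)_+$. The added $\kappa$ comes from $\psi_0=1$.

\subsection{Proof of Theorem~\ref{thm:orth}}

\textbf{Step 1: Compactness.}
The measures $\pi_k$ are mutually singular, and $\cE_\pi\ge\sum_kw_k\cE_{\pi_k}$ by definition. For $k\ge1$, the form $\cE_{\pi_k}$ dominates a multiple of the squared $H^1(M_k)$ seminorm. Rellich's theorem on each $M_k$, together with R3 for $\pi_0$, gives R3 for $\pi$.

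\textbf{Step 2: A cutoff with vanishing energy.}
Let $M=M_k$ have codimension at least two, and let $\delta(z)$ be the Euclidean distance to $M$. The set $\{\delta\le s\}$ has volume $O(s^2)$ for small $s$. Consider the function that equals $1$ for $\delta\le\varepsilon^2$, equals $0$ for $\delta\ge\varepsilon$, and equals $\log(\delta/\varepsilon)/\log\varepsilon$ in between. Its gradient has norm at most $1/(\delta|\log\varepsilon|)$. Each of the $O(|\log\varepsilon|)$ dyadic shells therefore contributes $O(|\log\varepsilon|^{-2})$ to its Dirichlet integral.

Mollify this function at scale $\varepsilon^2/2$ to obtain $\chi_\varepsilon\in\cC$. Mollification does not increase the Dirichlet integral. For small $\varepsilon$, the function $\chi_\varepsilon$ is constant near each $M_l$. Near $M$, both $\cI^{-1}$ and the density of $\pi_0$ are bounded. Hence $\int\Gamma(\chi_\varepsilon)\,d\pi\to0$, while $\chi_\varepsilon\to\mathbf 1_M$ pointwise.

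\textbf{Step 3: The operator splits.}
For $\varphi,\varphi'\in\cC$, the function $\chi_\varepsilon\varphi+(1-\chi_\varepsilon)\varphi'$ tends to $\mathbf 1_M\varphi+\mathbf 1_{M^c}\varphi'$ in $L^2(\pi)$. By the product rule, Step 2 and dominated convergence, the integral of its $\Gamma$ tends to
\[
\int_M\Gamma(\varphi)\,d\pi+\int_{M^c}\Gamma(\varphi')\,d\pi .
\]
Approximating separately on $M$ and $M^c$ gives $\cE_\pi\le\cE_{\pi|_M}+\cE_{\pi|_{M^c}}$. The reverse inequality holds by definition. So $\Lap$ is block diagonal on $L^2(\pi|_M)\oplus L^2(\pi|_{M^c})$, and so is every function of $\Lap$. The kernel of $(\kappa-\Lap)_+$ thus vanishes on $M\times M^c$, which is \eqref{eq:orth}.

\textbf{Step 4: Orthogonality.}
If all codimensions are at least two, then $\Lap$ is the direct sum of the operators of $\pi_0,\ldots,\pi_K$. The weights cancel because they multiply both norm and energy. A change of eigenbasis only rotates $G$, so we may use the following one. Take $K$ centered eigenfunctions that are constant on each component, with eigenvalue zero. Add the centered eigenfunctions of each $\pi_k$, divided by $\sqrt{w_k}$ and extended by zero. The vectors $\theta_k$ then lie in the first $K$ coordinates, and each $\cS_k$ lies in its own block of the remaining ones. Finally, \eqref{eq:orth} gives $\langle\theta_k-\theta_l,G(z)\rangle=-\kappa+\kappa=0$ for $k,l\ge1$ and $\pi_0$-a.e.\ $z$. \qed

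\subsection{Proof of Theorem~\ref{thm:one}}

Let $v\perp\cS_0$ and $g=\langle v,G-\theta_0\rangle$. Then $g$ has finite energy and vanishes $\pi_0$-a.e. Choose $\varphi_m\in\cC$ tending to $g$ in $L^2(\pi)$, with $\int\Gamma(\varphi_m)\,d\pi$ bounded. Let $A$ be an open neighborhood of $M_k$ with compact closure in $\Omega$. The sequence $\varphi_m$ is bounded in $H^1(A)$ and tends to zero in $L^2(A)$. The trace inequality for a compact hypersurface gives
\[
\int\varphi_m^2\,d\pi_k\le C\|\varphi_m\|_{L^2(A)}\|\varphi_m\|_{H^1(A)}\to0 .
\]
Hence $g=0$ $\pi_k$-a.e. Let $v$ run over a basis of $\cS_0^\perp$. \qed

\subsection{Proofs of Corollaries~\ref{cor:simplex} and~\ref{cor:two}}

If $\pi$ has finite support, every function on the support extends to an element of $\cC$ that is constant near each atom. Thus $\cE=0$. The projection onto centered functions that are constant on components has kernel $\delta_{kl}/w_k-1$. This proves Corollary~\ref{cor:simplex}.

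The same kernel and the eigenbasis of Step 4 above give the Gram matrix in Corollary~\ref{cor:two}. Taking posterior means gives \eqref{eq:two}. The point $\sum_{k\ge1}w_k\theta_k/(1-w_0)$ is a multiple of $\theta_0$, and $\theta_0\perp\cT$. This point is therefore the projection of $\theta_0$ onto the affine hull of $\theta_1,\ldots,\theta_K$, which gives the formula for $\beta_{t,k}$.

It remains to recall two classical spectra. For $\pi_0=\mathrm{Dir}(c,\ldots,c)$ we have $\cI^{-1}=\operatorname{diag}(z)-zz^\top$. Integration by parts against $\cC$ has no boundary term, and gives on polynomials the operator
\[
-\sum_{a,b<V}z_a(\delta_{ab}-z_b)\partial_a\partial_b-c\sum_{a<V}(1-Vz_a)\partial_a .
\]
It is symmetric and does not raise degree. Its action on leading terms shows that orthogonal polynomials of degree $m$ have eigenvalue $m(m-1+cV)$. In E2 the operator is $\sigma^2(z\cdot\nabla-\sum_a\partial_a^2)$, and Hermite polynomials of degree $m$ have eigenvalue $m\sigma^2$.

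In both cases the polynomials are complete. Bessel's inequality for the form $\int\Gamma\,d\pi_0$ and Fatou's lemma give $\cE_{\pi_0}(g)\ge\sum_jb_j\langle g,\phi_j\rangle^2$. Partial sums, cut off at infinity in the Gaussian case, give the reverse inequality. So these are all the eigenpairs, and R3 holds. For the stated ranges of $\kappa$, only degree one contributes. The posterior mean of $Z$ under $\pi_0$ is the smoothed unigram in E1 and the ridge estimator in E2. \qed

\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

Write $\E^N$ for expectation under $\pi^N$ and $\E$ for expectation under $\pi$. Step numbers refer to Sec.~\ref{app:main}.

\paragraph{High diversity.}
Let $P_0=\int P_z\,d\pi_0$. The Krichevsky--Trofimov bound \cite{kt} states that $P_z(y)\le Cm^{d/2}P_0(y)$ for every $z$ and every string $y$ of length $m$. For $m=2n$, the variables $P_{\zeta_i}(y)/P_0(y)$ are therefore independent, have mean one, and lie in $[0,Cn^{d/2}]$. They depend on $y$ only through its counts, which take at most $(2n+1)^d$ values. Chernoff's inequality and a union bound give $\varepsilon_n\to0$ such that, with probability tending to one,
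\begin{equation}\label{eq:ratio}
\text{the laws of $2n$ tokens under $\pi^N$ and $\pi$ have ratio in $[1-\varepsilon_n,1+\varepsilon_n]$.}
\end{equation}
For the uniform prior, use $P_z(y)\le\binom{m+d}{d}P_0(y)$ instead.

For fixed $\varphi\in\cC^D$, the quantity $t\,\E_z\|\varphi(\hat z(s_{\le t}))-\varphi(z)\|^2$ is bounded uniformly in $z$ and $t$. By Chebyshev's inequality, its averages at $t=n$ under $\pi^N$ and $\pi$ differ by $o(1)$ in probability. The same holds for the first two moments of $\varphi$. So Step 1 gives \eqref{eq:value} in probability. It now suffices to treat a deterministic sequence of pools that satisfies \eqref{eq:value} and \eqref{eq:ratio}.

Let $Y,Y'$ be independent samples from one task. Then $\Var_zf=\frac12\E_z\|f(Y)-f(Y')\|^2$ involves only $2n$ tokens. By \eqref{eq:ratio} and Lemma~\ref{lem:cr}, for any $U$ and $f$, with $g(z)=\E_zf(Y)$,
\[
\E^N\|U-f(Y)\|^2\ge\E^N\Var_Zf\ge(1-\varepsilon_n)\,\E\Var_Zf\ge(1-\varepsilon_n)\,\cE_\pi(g)/n .
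\]
Use this inequality in place of Lemma~\ref{lem:cr}. The bounds \eqref{eq:upper} and \eqref{eq:close} hold under $\pi^N$, with $f(Y)=\E^N[U\mid Y]$. Norms of functions of $Y$ under the two priors agree up to a factor $1+o(1)$. Step 2 thus gives $f(Y)\to g(Z)$ in $L^2$ under $\pi$, along a subsequence. By \eqref{eq:ratio} and \eqref{eq:close}, the law of $U$ under $\pi^N$ converges, with second moments, to that of $g(Z)$ under $\pi$.

Steps 3 and 4 use only these facts. They give $Og=G$, $S_n\to\Cov g$, and \eqref{eq:allt} under $\pi^N$. For $t\le n$, the pair $(s_{\le t},Y)$ has at most $2n$ tokens. By \eqref{eq:ratio}, both expectations in \eqref{eq:allt} may then be taken under $\pi$, at a cost of $o(1)$. This proves (a).

\paragraph{Low diversity.}
Since $F(h_n)\ge0$, inequality \eqref{eq:upper} bounds $S_n$ and gives
\begin{equation}\label{eq:full}
n^2F(h_n)\le\tfrac14D\kappa^2-\tfrac14\|S_n-\kappa\Id_D\|_F^2+o(1).
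\end{equation}
Let $\eta=\sqrt{(\log n)/n}$. Call a training task \emph{isolated} if every other training task is at sup-norm distance more than $2\eta$. The density of $\pi_0$ is locally bounded and $N\eta^d\to0$. By dominated convergence and Markov's inequality, with probability tending to one, all major tasks and all but $o(N)$ minor tasks are isolated.

Give major task $k$ the codeword $\theta_k$, and give each non-isolated minor task the codeword $\theta_0$. Give each isolated minor task the codeword $\theta_0+\sqrt{\kappa/w_0}\,\varsigma$, where $\varsigma$ has independent random signs in the $D-K$ coordinates orthogonal to the $\theta_k$. By the law of large numbers, the covariance of the codeword tends to $\kappa\Id_D$.

Map a sequence to the codeword of the isolated task within $\eta$ of its empirical frequencies, or to $\theta_0$ if there is none. This returns the correct codeword whenever $\|\hat z-Z\|_\infty\le\eta$. By Hoeffding's inequality, the outputs on $X$ and $Y$ are both correct except with probability at most $n/T+4Vn^{-2}=o(1/n)$. After centering and scaling, this table has $n^2F\ge D\kappa^2/4-o(1)$ by \eqref{eq:lower}. Comparison with \eqref{eq:full} proves (b). \qed

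\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\textbf{Part (a).}
Let $\Psi=(\psi_1,\ldots,\psi_D)$, and take $\varphi\in\cC^D$ close to $\Psi$. Let $u$ be $\varphi(\hat z(Y))$ after centering and whitening, and let $h$ be the same affine image of $\varphi(\hat z(X))$. As in Step 1 of Sec.~\ref{app:main}, let $n\to\infty$ and then let $\varphi\to\Psi$ along a sequence that attains $\cE(\Psi)$. The whitening matrices tend to the identity. So the minimum of \eqref{eq:linear} is at most $(a_1+\cdots+a_D+o(1))/n$.

For minimizers $(h_n,u_n)$, put $g_n(z)=\E_zu_n(Y)$. By Lemma~\ref{lem:cr} and R3, every subsequence of $g_n$ has a further subsequence that converges to a centered $g$ with $\Cov g=\Id_D$ and $\cE(g)\le a_1+\cdots+a_D$. Since $a_D<a_{D+1}$, Ky Fan's principle shows that $g$ is an orthogonal image of $\Psi$. Optimality in $h$ gives $h_n(s_{\le t})=\E[g_n(Z)\mid s_{\le t}]$, which proves the convergence.

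The function $\langle\Psi(z),\Psi(z')\rangle+1$ is the kernel of the spectral projection of $\Lap$ onto $[0,a_D]$. The proofs of Theorems~\ref{thm:orth} and~\ref{thm:one} therefore apply.

\textbf{Part (b).}
The argument follows the structure theorem of spectral clustering \cite{psz}. Let $(Af)(z)=\E_zf(Y)$, acting on centered functions. By Lemma~\ref{lem:cr} and R3, $A$ is compact. Write $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values.

Suppose $\sigma_{D+1}>0$. The span of the top $D+1$ right singular functions contains a unit vector $f$ with $Af\perp\psi_1,\ldots,\psi_D$. Then
\[
a_{D+1}\|Af\|^2\le\cE(Af)\le c_nn(1-\|Af\|^2).
\]
Since $\|Af\|\ge\sigma_{D+1}$, we get $(1-\sigma_{D+1}^2)^{-1}\le1+c_nn/a_{D+1}$. This also holds when $\sigma_{D+1}=0$.

At a minimizer, $h=Au$ and the coordinates of $u$ span a leading right singular subspace. Hence $\langle h(z),h(z')\rangle$ is the kernel of a rank-$D$ spectral truncation $\mathsf K$ of $AA^*$. For $e=\mathbf 1_{\{z_k\}}-w_k$, comparing eigenvalues gives
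\[
\|\mathsf Ke-e\|^2\le\frac{\langle e,(\Id-AA^*)e\rangle}{1-\sigma_{D+1}^2}=\frac{\E[\alpha_{n,k}(1-\alpha_{n,k})]}{1-\sigma_{D+1}^2}.
\]
For $z\ne z_k$ we have $(\mathsf Ke-e)(z)=w_k(\langle h(z_k),h(z)\rangle+1)$, which proves the bound.

The numerator is the least mean squared error for estimating $\mathbf 1\{Z=z_k\}$. In E1, use the estimate $\mathbf 1\{\|\hat z-z_k\|_\infty\le\eta\}$ with $\eta=\sqrt{d(\log n)/n}$. It errs only if $\|\hat z-Z\|_\infty>\eta$ or $0<\|Z-z_k\|_\infty\le2\eta$. This has probability at most $2Vn^{-2d}+C\eta^d$. \qed

\section{Regularity of E1--E3}\label{app:regular}

\textbf{R1.} In E1 and E3, the function $\E_zf$ is a polynomial. In E2 it is smooth, with gradient norm at most $\|f\|_\infty\sqrt n/\sigma$. For i.i.d.\ tokens, R1 is the Cram\'er--Rao inequality with $c_n=1$.

In E3, let $N_a$ count the transitions out of $a$. The information in $n$ tokens is block diagonal, and block $a$ is $\E_zN_a$ times the information of a die with probabilities $z_{a\cdot}$. If all entries are at least $\epsilon$, then $\E_zN_a=n\varpi_a(z)+O(1)$ uniformly, where the stationary law satisfies $\varpi_a\ge\epsilon$. So $c_n=1+O(1/n)$ works.

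\textbf{R2.} Use empirical frequencies in E1, least squares in E2, and empirical transition frequencies $N_{ab}/N_a$ in E3. Assign a fixed value where these are undefined. In each case, $\sqrt n(\hat z-z)$ converges in law to $N(0,\cI(z)^{-1})$; see \cite{billingsley} for E3.

The squared norm of this error is uniformly integrable, uniformly in $z$ on the support of $\pi$, for large $n$. In E1 this follows from Hoeffding's inequality. In E2 its law does not depend on $z$, and its mean $\sigma^2dn/(n-d-1)$ converges to the mean of the limit. In E3, $N_{ab}-N_az_{ab}$ is a martingale with bounded increments, and $N_a\ge\epsilon n/2$ outside an event of exponentially small probability. Functions in $\cC$ are Lipschitz, so the delta method and dominated convergence give R2.

\end{document}
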